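\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{On the Complexity and the Feasible Sets of Strongly Quasiconvex Programming Problems without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the first-order oracle complexity of nonsmooth mathematical programming problems with strongly quasiconvex data. The bounds cover every dimension $n\ge2$ and every concave modulus of continuity, include discontinuous data, and need no constraint qualification. For data of modulus $\gamma$ and oscillation at most $M$, locating the solution within a small distance $\eps$ takes $\Theta(nM/(\gamma\eps^2))$ calls, exponentially more than for strongly convex data. Linear convergence is impossible already in the plane, even if each call reveals all strong subdifferentials. We also characterize the feasible sets of real-valued strongly quasiconvex constraints by a logarithmic integral of their modulus of convexity. Both results rest on a sharp dilation inequality for sublevel sets.
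\end{abstract}

\section{Introduction}

Quasiconvex programming, which goes back to Arrow and Enthoven \cite{AE}, keeps the convexity of sublevel sets but says nothing about how fast these sets change with the level. The strongly quasiconvex functions of Polyak \cite{P} restore part of this information. Under lower semicontinuity alone they have a unique minimizer and quadratic growth, and the proximal point algorithm converges linearly (see \cite{GLM,Lara}). Unlike finite convex functions, however, they may be discontinuous \cite{HLY}.

The strong subdifferential of Kabgani and Lara \cite{KL} was designed for this class. Lara and Ramos \cite{LR} used it to obtain Fritz-John and Karush-Kuhn-Tucker conditions for problems with a convex feasible set, with no Lipschitz or continuity assumption on the constraints. Two basic questions arise at this level of generality. Can a problem with strongly quasiconvex data be solved from first-order information, and at what cost? Which convex sets occur as its feasible set?

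The answers known to us require regularity. For a Lipschitz objective, the projected subgradient method has squared error $O(1/k)$, as in the strongly convex case \cite{KhL,MHSL}. For strongly quasiconvex constraints, Khachatryan and Lara \cite{KhL} obtain the rate $O(k^{-1/4})$ for a finite-difference method, assuming Lipschitz and nonvanishing gradients. The estimates for general quasiconvex minimization \cite{HLYu,Kiwiel,Nes} need a modulus of continuity, or a ball inside a sublevel set, to give a rate. As for feasible sets, Vial \cite{Vial} showed that Lipschitz strongly quasiconvex functions have strongly convex sublevel sets.

In this paper, we answer both questions without continuity. Suppose that the data have modulus $\gamma$ on the unit ball of $\R^n$, $n\ge2$, and vary by at most $\omega(r)$ over a distance $r$. We prove (Theorem \ref{th:main}) that the number of oracle calls needed to find the solution within distance $\eps$ is
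\begin{equation}\label{eq:intro}
 n\log\Big(1+\frac{Q(\eps)^2}{n}\Big),\qquad
 Q(\eps)=\inf_{0<r\le2}\frac{2\eps}{r}\exp\Big(\frac{8\omega(r)}{\gamma\eps^2}\Big),
\end{equation}
up to absolute factors in the count and in $\eps$. For Lipschitz data this is the complexity of strongly convex problems. For merely bounded data ($\omega\equiv M$) and small $\eps$, it has order $n\kappa$ with $\kappa=M/(\gamma\eps^2)$, whereas $O(n\log\kappa)$ calls suffice in the strongly convex case. The best bound independent of $n$ is exponential in $\kappa$. Moreover, order $\kappa$ calls remain necessary when the oracle reveals every strong subdifferential (Theorem \ref{th:trunc}).

For the second question, we prove (Theorem \ref{th:sets}) that a compact convex set is described by real-valued strongly quasiconvex constraints if and only if $\int_0^\infty s\log^+(1/\mu(s))\,ds$ is bounded over its boundary, where $\mu$ is the local modulus of convexity. We also find the best continuity that such constraints can have. Vial's result is the Lipschitz case.

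The new tools are a dilation inequality (Theorem \ref{th:dil}) and a logarithmic transform which turns convex functions into strongly quasiconvex ones (Proposition \ref{pr:log}). We combine them with two classical techniques: cuts through centers of gravity, and the nested cube lower bounds of Nemirovsky and Yudin \cite{NY}, in the sign-guessing form of Braun, Guzm\'an and Pokutta \cite{BGP}. The profile $n\log(1+Q^2/n)$ was obtained for convex problems by Obozov and Gasnikov \cite{OG}. Our contribution to \eqref{eq:intro} is to identify $Q(\eps)$ from both sides.

Section \ref{sec:pre} fixes the notation and lists the results that we quote. Section \ref{sec:dil} develops the two tools. Feasible sets are characterized in Section \ref{sec:sets}, and the complexity bounds are proved in Section \ref{sec:comp}. Section \ref{sec:concl} contains final comments.

\section{Preliminaries}\label{sec:pre}

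\subsection{Basic tools from convex geometry}

We use the Euclidean norm on $\R^n$. The closed ball with center $x$ and radius $r$ is $\B(x,r)$, and $\B:=\B(0,1)$. The normal cone to a convex set $\Omega$ at $x$ is $N(\Omega,x)$. We write $t^+:=\max\{t,0\}$ and $[h\le0]:=\{x: h(x)\le0\}$. Logarithms are natural unless a base is shown. The centered Gaussian measure with covariance $\sigma^2\mathrm{Id}$ is $\Gamma_\sigma$. We need two classical inequalities.
\begin{itemize}
\item[(G)] Every closed halfspace containing the barycenter of a log-concave probability density on $\R^n$ has probability at least $1/e$ (Gr\"unbaum \cite{Gr}; see \cite{LV} for this form).
\item[(S)] For unit vectors $u_1,\dots,u_N$ and $\rho>0$, the $\Gamma_\sigma$-measure of $\bigcap_k\{y:|\langle u_k,y\rangle|\le\rho\}$ is at least the product of the measures of these slabs (\v{S}id\'ak \cite{Sidak}). For $\sigma=\rho/2$ it is therefore at least $0.95^N$.
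\end{itemize}

\subsection{Generalized convexity}

Let $X\subset\R^n$ be convex and $\gamma>0$. A function $h:X\to\R$ is \emph{$\gamma$-strongly quasiconvex} if
\begin{equation}\label{eq:sqc}
 h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\frac\gamma2\lambda(1-\lambda)\|x-y\|^2
\end{equation}
for all $x,y\in X$ and $\lambda\in[0,1]$. The maximum of finitely many such functions has the same property. We set $S_h(x):=\{y\in X:h(y)\le h(x)\}$ and $N_h(x):=N(S_h(x),x)$.

Given $K\subset X$, $\beta>0$ and $\gamma'\ge0$, the \emph{strong subdifferential} $\partial^K_{\beta,\gamma'}h(x)$ of \cite{KL} consists of the vectors $\xi$ such that
\[
 \max\{h(y),h(x)\}\ge h(x)+\frac\lambda\beta\langle\xi,y-x\rangle+\frac\lambda2\Big(\gamma'-\frac\lambda\beta-\lambda\gamma'\Big)\|y-x\|^2
\]
for all $y\in K$ and $\lambda\in[0,1]$. For a $\gamma$-strongly quasiconvex $h$, the following properties hold.
\begin{itemize}
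\item[(F1)] $N_h(x)\ne\{0\}$ for every $x\in X$. Indeed, separate $x$ from the convex set $\{h<h(x)\}$, which contains $(x+y)/2$ for every $y\in S_h(x)\setminus\{x\}$.
\item[(F2)] If $X=\R^n$ and $\xi$ is a regular (Fr\'echet) subgradient of $h$ at $x$, then $\langle\xi,y-x\rangle\le-\frac\gamma2\|y-x\|^2$ for all $y\in S_h(x)$ \cite[Proposition 1]{LR}.
\item[(F3)] The set $\partial^K_{\beta,\gamma'}h(x)$ depends only on the truncation $\max\{h,h(x)\}$. Letting $\lambda\to0^+$ shows that its elements satisfy $\langle\xi,y-x\rangle\le-\frac{\beta\gamma'}2\|y-x\|^2$ on $K\cap S_h(x)$.
\end{itemize}

\section{Properties of Strongly Quasiconvex Functions}\label{sec:dil}

\subsection{A dilation inequality}

Hadjisavvas and Lara \cite[Theorem 4]{HL} improved \eqref{eq:sqc} by iterating it along a line. We iterate it along a zigzag path that aims alternately at the two ends of a chord. The gain is then unbounded as the path approaches the chord.

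\begin{theorem}\label{th:dil}
Let $h:X\to\R$ be $\gamma$-strongly quasiconvex, $a,b,y\in X$ and $m:=(a+b)/2$. Then, for every $\theta\in(0,1]$,
\begin{equation}\label{eq:dil}
 h(m+\theta(y-m))\le\max\Big\{h(a),\ h(b),\ h(y)+\frac\gamma8\|a-b\|^2\log\theta\Big\}.
\end{equation}
In particular, if $a\neq b$ lie in $[h\le0]$ and $h\le\Delta$ on a set $Y\subset X$, with $\Delta\ge0$, then
\begin{equation}\label{eq:dilset}
 m+\exp\Big(-\frac{8\Delta}{\gamma\|a-b\|^2}\Big)(Y-m)\subset[h\le0].
\end{equation}
\end{theorem}

\begin{proof}
Set $t:=\max\{h(a),h(b)\}$. Given $w\in X$ and $\eta\in(0,1)$, put $\alpha:=\eta/(2-\eta)$ and
\[
 w':=(1-\alpha)w+\alpha a,\qquad w'':=\Big(1-\frac\eta2\Big)w'+\frac\eta2 b=m+(1-\eta)(w-m).
\]
Suppose that $h(w'')>t$. Quasiconvexity gives $h(w')>t$, and then $h(w)>t$. Since $\|w'-a\|=(1-\alpha)\|w-a\|$, two applications of \eqref{eq:sqc} yield
\[
 h(w)-h(w'')\ge\frac\gamma2\,\frac{\alpha}{1-\alpha}\|w'-a\|^2+\frac\gamma2\,\frac\eta2\Big(1-\frac\eta2\Big)\|w'-b\|^2 .
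\]
Now $\alpha/(1-\alpha)\ge\eta/2$ and $\|w'-a\|^2+\|w'-b\|^2\ge\frac12\|a-b\|^2$. Hence
\begin{equation}\label{eq:step}
 h(w'')>t\ \Longrightarrow\ h(w)\ge h(w'')+\frac\gamma8\,\eta\Big(1-\frac\eta2\Big)\|a-b\|^2 .
\end{equation}
Let $z:=m+\theta(y-m)$. We may assume that $\theta<1$ and $h(z)>t$. Take $\eta=1-\theta^{1/N}$ and apply \eqref{eq:step} to $w=m+(1-\eta)^k(y-m)$ for $k=N-1,\dots,0$. This gives
\[
 h(y)\ge h(z)+\frac\gamma8N\eta\Big(1-\frac\eta2\Big)\|a-b\|^2 .
\]
As $N\to\infty$, we have $\eta\to0$ and $N\eta\to-\log\theta$. This proves \eqref{eq:dil}, and \eqref{eq:dilset} follows.
\end{proof}

Thus a sublevel set of a bounded strongly quasiconvex function cannot be both long and arbitrarily thin. This fact replaces continuity in what follows. Related passages from uniform quasiconvexity to uniform convexity at a fixed scale can be found in \cite{GR}.

\subsection{A logarithmic transform of convex functions}

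Quotients with a strongly convex numerator are a known source of strongly quasiconvex functions \cite[Proposition 4.1]{ILMY}. In the next statement the curvature comes from the denominator, and the modulus does not depend on the numerator.

\begin{proposition}\label{pr:log}
Let $D>0$, and let $q:\R^n\to(0,\infty)$ be convex and constant on each sphere $\{\|x\|=r\}$ with $r\ge D$. Then
\begin{equation}\label{eq:log}
 f(x):=A\log q(x)+\gamma\|x\|^2,\qquad A:=8\gamma D^2,
\end{equation}
is $\gamma$-strongly quasiconvex on $\R^n$.
\end{proposition}

\begin{proof}
Let $\|x\|\le\|y\|$, $z:=\lambda y+(1-\lambda)x$ and $v:=\lambda(1-\lambda)\|x-y\|^2$. Then $\|z\|^2\le\|y\|^2-v$. If $\|y\|\ge D$, convexity gives $q\le q(y)$ on $\B(0,\|y\|)$, and so $f(z)\le f(y)-\gamma v$.

Suppose that $\|y\|\le D$. Write $f=A\log(q/\phi)$ with $\phi(w):=\exp(-\|w\|^2/(8D^2))$. On $\B(0,D)$ we have $\frac23\le\phi\le1$ and
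\[
 \nabla^2\phi(w)=\phi(w)\Big(\frac{ww^\top}{16D^4}-\frac{\mathrm{Id}}{4D^2}\Big)\preceq-\frac{\mathrm{Id}}{8D^2}.
\]
With $t:=\max\{f(x),f(y)\}$, it follows that
\[
 q(z)\le e^{t/A}\big(\lambda\phi(y)+(1-\lambda)\phi(x)\big)\le e^{t/A}\Big(\phi(z)-\frac{v}{16D^2}\Big)\le e^{t/A}\phi(z)\,e^{-v/(16D^2)} .
\]
Therefore $f(z)\le t-\gamma v/2$.
\end{proof}

\begin{example}(The constant $1/8$ in \eqref{eq:dil} is optimal).
The last computation, with $\phi=1-\|\cdot\|^2$, shows that $h(x)=\log\frac{|x_2|+\theta^2}{1-\|x\|^2}$ is $2$-strongly quasiconvex on the open unit disc. Take $a=-b=(s,0)$ with $0<s<1$, and $y=(0,1/2)$. As $\theta\to0$,
\[
 h(\theta y)=\log\theta+O(1),\qquad h(a)=h(b)=2\log\theta+O(1),\qquad h(y)=O(1).
\]
If \eqref{eq:dil} holds with $c$ in place of $1/8$, then $8cs^2\le1$. Letting $s\to1$ gives $c\le1/8$.
\end{example}

\section{Feasible Sets of Strongly Quasiconvex Constraints}\label{sec:sets}

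Strongly quasiconvex functions are coercive \cite{Lara}, so we consider a nonempty compact convex set $\Omega\subset\R^n$. Let $\mathcal N$ be the set of pairs $p=(x,u)$ with $x\in\Omega$, $u\in N(\Omega,x)$ and $\|u\|=1$. For $s,\delta,r>0$ we define
\begin{align*}
 \mu_p(s)&:=\inf\{\langle u,x-a\rangle: a\in\Omega,\ \|a-x\|\ge s\}\qquad(\inf\emptyset=+\infty),\\
 R_p(\delta)&:=\max_{a\in\Omega}\frac{\|a-x\|^2}{2(\langle u,x-a\rangle+\delta)},\qquad
 W(r):=\sup_{p\in\mathcal N}\int_0^rR_p(\delta)\,d\delta .
\end{align*}
The function $\mu_p$ is the local modulus of convexity of $\Omega$. The function $R_p$ is continuous and nonincreasing. Its limit $R_p(0^+)$, possibly infinite, is the least radius of a ball that contains $\Omega$ and has outer normal $u$ at $x$. So $\Omega$ is strongly convex exactly when the functions $R_p$ are uniformly bounded. The main result of this section says that bounded integrals are what matters when Lipschitz continuity is dropped.

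\begin{theorem}\label{th:sets}
The following statements are equivalent:
\begin{itemize}
\item[$(a)$] $\Omega=\{x:g_j(x)\le0,\ j\in I\}$ for finitely many strongly quasiconvex $g_j:\R^n\to\R$;
\item[$(b)$] $W(1)<\infty$;
\item[$(c)$] $\displaystyle\sup_{p\in\mathcal N}\int_0^\infty s\log^+\frac1{\mu_p(s)}\,ds<\infty$.
\end{itemize}
Moreover, every $\gamma$-strongly quasiconvex $g:\R^n\to\R$ with $[g\le0]=\Omega$ satisfies
\begin{equation}\label{eq:nec}
 \sup_{(x,u)\in\mathcal N}g(x+ru)\ge\frac\gamma4W(r),\qquad\forall\,r>0 .
\end{equation}
Conversely, under $(b)$ there is a lower semicontinuous $1$-strongly quasiconvex $g:\R^n\to\R$ with $[g\le0]=\Omega$ such that, for each ball $V$ and some constant $C_V$,
\begin{equation}\label{eq:suf}
 |g(y)-g(y')|\le C_V\,(W(r)+r),\qquad\forall\,y,y'\in V\text{ with } r:=\|y-y'\|>0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: proof of \eqref{eq:nec} and of $(a)\Rightarrow(b)$.} Fix $p=(x,u)$. For $\delta>0$, set
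\[
 T(\delta):=\inf\{g(y):\langle u,y-x\rangle\ge\delta\}\in[0,\infty).
\]
Let $0<\delta<\delta'$, $a\in\Omega$ and $\langle u,y-x\rangle\ge\delta'$. Put $w:=\langle u,x-a\rangle\ge0$, $m:=(a+x)/2$ and $\theta:=(2\delta+w)/(2\delta'+w)$. The point $z:=m+\theta(y-m)$ satisfies $\langle u,z-x\rangle\ge\delta$, so $g(z)>0\ge\max\{g(a),g(x)\}$. By Theorem \ref{th:dil} and $-\log\theta\ge1-\theta$,
\[
 g(y)\ge T(\delta)+\frac\gamma8\|a-x\|^2\,\frac{\delta'-\delta}{\delta'+w}.
\]
Optimizing over $y$ and $a$, we get $T(\delta')-T(\delta)\ge\frac\gamma4(\delta'-\delta)R_p(\delta')$. Summing over finer and finer partitions of $[\delta_0,r]$, and then letting $\delta_0\to0$, gives $g(x+ru)\ge T(r)\ge\frac\gamma4\int_0^rR_p$. This is \eqref{eq:nec}.

Under $(a)$, the function $g:=\max_jg_j$ is strongly quasiconvex. On a simplex containing $\Omega+\B$ it is bounded above by its largest value at a vertex. So \eqref{eq:nec} gives $(b)$.

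\emph{Step 2: construction of $g$ under $(b)$.} Set $\Lambda_p:=1+R_p$ and $\Phi_p(t):=\int_0^t\Lambda_p$ for $t\ge0$. The function $\Phi_p$ is continuous, increasing and concave, and $\Phi_p(t)\le W(t)+t<\infty$. For $\delta>0$, extend it to a function $\Phi_{p,\delta}$ on $\R$ by setting $\Phi_{p,\delta}(t):=\Lambda_p(\delta)t$ for $t<0$. Since $\Lambda_p$ is nonincreasing, $\Phi_{p,\delta}(t)$ is nondecreasing in $\delta$, and
\begin{equation}\label{eq:Phi}
 \Lambda_p(\delta)(t-t')\le\Phi_{p,\delta}(t)-\Phi_{p,\delta}(t')\le\Lambda_p(\delta)(t-t')+\Phi_p(t-t')\quad\text{for }t'\le t\le\delta .
\end{equation}
Define
\begin{gather*}
 E_{p,\delta}(y):=\langle u,y-x\rangle+\frac{\|y-x\|^2}{2\Lambda_p(\delta)},\qquad
 F_{p,\delta}:=\min\{\delta,\,E_{p,\delta}-\delta\},\\
 g:=2\sup_{p\in\mathcal N,\ \delta>0}\Phi_{p,\delta}\circ F_{p,\delta}.
\end{gather*}
Note that $E_{p,\delta}$ is nondecreasing in $\delta$. The function $g$ is lower semicontinuous, and it is finite because $F_{p,\delta}(y)\le\|y-x\|+\|y-x\|^2$. The definition of $R_p$ gives $E_{p,\delta}\le\delta$ on $\Omega$, so $g\le0$ on $\Omega$. A point $y\notin\Omega$ has the form $x+ru$ with $p=(x,u)\in\mathcal N$ and $r>0$, and then $F_{p,r/2}(y)=r/2>0$. Hence $[g\le0]=\Omega$.

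\emph{Step 3: $g$ is $1$-strongly quasiconvex.} Let $z=\lambda y_1+(1-\lambda)y_2$ and $v:=\lambda(1-\lambda)\|y_1-y_2\|^2$. Fix $p$ and $\delta$, and put $t:=F_{p,\delta}(z)\le\delta$. By continuity, there is $s\ge0$ with $4s\Lambda_p(\delta+s)=v$. For $\delta':=\delta+s$,
\[
 \lambda E_{p,\delta'}(y_1)+(1-\lambda)E_{p,\delta'}(y_2)=E_{p,\delta'}(z)+2s\ge t+\delta+2s .
\]
Thus $F_{p,\delta'}(y_i)\ge t+s$ for some $i$. By \eqref{eq:Phi},
\[
 \tfrac12\max\{g(y_1),g(y_2)\}\ge\Phi_{p,\delta'}(t+s)\ge\Phi_{p,\delta}(t)+s\Lambda_p(\delta')=\Phi_{p,\delta}(t)+\tfrac v4 .
\]
Taking the supremum over $p$ and $\delta$ gives \eqref{eq:sqc} with $\gamma=1$. In particular, $(b)\Rightarrow(a)$.

\emph{Step 4: proof of \eqref{eq:suf}.} Since $\Lambda_p\ge1$, the functions $E_{p,\delta}$ have a common Lipschitz constant $L$ on $V$. Let $t:=F_{p,\delta}(y)$ and $\delta':=\delta+r$. Then $F_{p,\delta'}(y')\ge t-(L+1)r$. We have $r\Lambda_p(\delta')\le\Phi_p(r)$ and $\Phi_p((L+1)r)\le(L+1)\Phi_p(r)$, so \eqref{eq:Phi} gives
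\[
 \tfrac12g(y')\ge\Phi_{p,\delta}(t)-2(L+1)(W(r)+r).
\]
Taking the supremum and exchanging $y$ and $y'$ proves \eqref{eq:suf}.

\emph{Step 5: $(b)\Leftrightarrow(c)$.} Let $\mathcal L_p$ be the integral in $(c)$ and $d:=\operatorname{diam}\Omega$. Since $\mu_p(s)\le\langle u,x-a\rangle$ for $s\le\|a-x\|$, we have $R_p(\delta)\le\int_0^d\frac{s\,ds}{\mu_p(s)+\delta}$. Therefore
\begin{equation}\label{eq:Wmu}
 \int_0^rR_p(\delta)\,d\delta\le\int_0^ds\log\Big(1+\frac r{\mu_p(s)}\Big)ds .
\end{equation}
For $r=1$ the right-hand side is at most $\mathcal L_p+d^2$. On the other hand, the definitions give
\begin{equation}\label{eq:muR}
 \mu_p(s)<\delta\ \Longrightarrow\ s^2\le4\delta R_p(\delta).
\end{equation}
By Tonelli's theorem, $\mathcal L_p=\int_0^1\frac1\delta\int_{\{\mu_p<\delta\}}s\,ds\,d\delta\le2\int_0^1R_p$.
\end{proof}

\begin{corollary}\label{co:sets}
Let $0<\alpha\le1$. The set $\Omega$ equals $[g\le0]$ for some strongly quasiconvex $g:\R^n\to\R$ that is
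\begin{itemize}
\item[$(a)$] continuous if and only if $W(r)\to0$ as $r\to0^+$;
\item[$(b)$] locally $\alpha$-H\"older if and only if there is $c>0$ with $\mu_p(s)\ge cs^{2/\alpha}$ for all $p$ and $s$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $g(x+ru)\le g(x+ru)-g(x)$ for $(x,u)\in\mathcal N$, part $(a)$ follows from \eqref{eq:nec} and \eqref{eq:suf}. In the same way, a locally $\alpha$-H\"older $g$ exists if and only if $W(r)=O(r^\alpha)$ on bounded intervals. This estimate implies $\mu_p(s)\ge cs^{2/\alpha}$, by \eqref{eq:muR} and $\delta R_p(\delta)\le W(\delta)$. Conversely, $\mu_p(s)\ge cs^{2/\alpha}$ gives $R_p(\delta)\le c^{-\alpha}\delta^{\alpha-1}$, and so $W(r)=O(r^\alpha)$.
\end{proof}

For $\alpha=1$ we recover the strongly convex sets of \cite{Vial}. The next example locates the threshold for general constraints.

\begin{example}\label{ex:flat}(How flat a feasible set can be).
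Given $\nu>0$, let $\varphi$ be the even function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=\exp(-|t|^{-\nu})$. Consider the smooth strictly convex body
\[
 \Omega_\nu:=\{x\in\R^2:\varphi(x_1)+\varphi(x_2)\le1\}.
\]
If $\|a-x\|\ge s$, then $|a_i-x_i|\ge s/2$ for some $i$. A part of the interval between $x_i$ and $a_i$, of measure at least $s/8$, stays at distance at least $s/8$ from both $0$ and $a_i$. Taylor's formula with integral remainder then gives $\mu_p(s)\ge cs^2\exp(-(8/s)^\nu)$ for all $p$. At the top point $\bar x$ of $\Omega_\nu$, we have $\mu_p(s)\le C\varphi(s)\le C\exp(-s^{-\nu})$ for small $s$.

By Theorem \ref{th:sets}, $\Omega_\nu$ is described by real-valued strongly quasiconvex constraints \emph{if and only if $\nu<2$}. In that case $W(0^+)=0$ by \eqref{eq:Wmu} and dominated convergence, so one continuous constraint $g$ suffices.
\end{example}

\begin{remark}\label{re:empty}
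For this continuous $g$ we have $S_g(\bar x)=\Omega_\nu$. By (F3), an element of $\partial^{\R^2}_{\beta,\gamma'}g(\bar x)$ with $\gamma'>0$ would force $\mu_p(s)\ge cs^2$ at $\bar x$. So this set is empty for all $\beta,\gamma'>0$, and the nonemptiness property listed as (P3) in \cite{LR} needs a further hypothesis. For this reason our algorithms use only normal vectors, which always exist by (F1).
\end{remark}

\section{Oracle Complexity}\label{sec:comp}

Let $X\subset\R^n$ be a compact convex set with nonempty interior, and let $I$ be finite. We consider
\begin{equation}\label{eq:P}\tag{P}
 \text{minimize } f(x)\ \text{ subject to } g_j(x)\le0,\ j\in I,\quad x\in X,
\end{equation}
where $f,g_j:X\to\R$ are $\gamma$-strongly quasiconvex and bounded above. We assume that \eqref{eq:P} has a solution $x^*$, which is then unique. This holds for every feasible problem with lower semicontinuous data. We set $g:=\max_jg_j$, with $g\equiv-\infty$ if $I=\emptyset$.

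A \emph{first-order oracle} returns, at $x\in X$ and for each $h\in\{f\}\cup\{g_j\}_{j\in I}$, the value $h(x)$ and a nonzero vector of $N_h(x)$. By (F3), any nonzero strong subgradient with $K=X$ is a valid answer.

\begin{definition}\label{def:comp}
Let $\omega:(0,2]\to(0,\infty)$ be nondecreasing, with $\omega(r)/r$ nonincreasing and $\omega(2)\ge8\gamma$. Consider the problems \eqref{eq:P} with $X=\B$ whose data satisfy
\begin{equation}\label{eq:omega}
 |h(x)-h(y)|\le\omega(\|x-y\|),\qquad\forall\,x\ne y\in\B .
\end{equation}
We denote by $\Comp(\eps)$ the least $N$ for which some algorithm, possibly randomized, makes at most $N$ calls and returns a point of $\B(x^*,\eps)$ with probability at least $2/3$, for every such problem and every first-order oracle.
\end{definition}

We do not require $\omega(0^+)=0$. The choice $\omega\equiv M$ describes arbitrary data of oscillation at most $M$. The condition $\omega(2)\ge8\gamma$ costs only a constant factor, since \eqref{eq:sqc} forces an oscillation of at least $\gamma/2$ on $\B$. It implies that $\omega(r)\ge4\gamma r$. We set
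\[
 \rho(\eps):=\sup_{0<r\le2}\frac r2\exp\Big(-\frac{8\omega(r)}{\gamma\eps^2}\Big),\qquad
 Q(\eps):=\frac\eps{\rho(\eps)},\qquad\Psi_n(Q):=n\log\Big(1+\frac{Q^2}n\Big).
\]
Note that $\frac12\min\{n,Q^2\}\le\Psi_n(Q)\le Q^2$, and that $\Psi_n(\lambda Q)\le\lambda^2\Psi_n(Q)$ for $\lambda\ge1$. We can now state the main result of the paper.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, all $\gamma$ and $\omega$ as in Definition \ref{def:comp}, and all $0<\eps\le1/60$,
\[
 c\,\Psi_n\big(Q(60\eps)\big)\le\Comp(\eps)\le C\,\Psi_n\big(Q(\eps)\big).
\]
The upper bound is attained by a deterministic algorithm. The lower bound holds already for $I=\emptyset$, locally Lipschitz objectives, and an oracle that returns regular subgradients.
\end{theorem}

Both halves of the proof use the following lemma.

\begin{lemma}\label{le:rho}
For $0<\eps\le1$, the following assertions hold:
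\begin{itemize}
\item[$(a)$] $\rho(\eps)\le\eps^2/64$;
\item[$(b)$] $Q(\eps/2)\ge2Q(\eps)$;
\item[$(c)$] $\omega(r)\ge\frac{\gamma\eps^2}8\log\big(1+\frac r{6\rho(\eps)}\big)$ for all $0<r\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $B:=8/(\gamma\eps^2)$ and $\rho:=\rho(\eps)$. Part $(a)$ follows from $B\omega(r)\ge32r/\eps^2$.

For $(b)$, we must show that $2re^{-4B\omega(r)}\le\rho$ for $0<r\le2$. If $r\le1/2$, this follows from $4\omega(r)\ge\omega(4r)$. If $t:=2r>1$, then $4\omega(r)\ge t\omega(2)$, and $te^{-tB\omega(2)}\le e^{-B\omega(2)}\le\rho$ because $B\omega(2)\ge1$.

For $(c)$, let $r_1:=6\rho\le2$. The definition of $\rho$ gives $B\omega(r)\ge\log(3r/r_1)$, which suffices for $r\ge r_1$. For $r<r_1$, we have $B\omega(r)\ge(r/r_1)B\omega(r_1)\ge(r/r_1)\log3\ge\log(1+r/r_1)$.
\end{proof}

\subsection{Upper bounds}

At $x\in X$, let $u(x)$ be the vector returned for a most violated constraint if $g(x)>0$, and the vector returned for $f$ otherwise. The corresponding cut is $H(x):=\{y:\langle u(x),y-x\rangle\le0\}$.

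After calls at $x_1,\dots,x_k$, the \emph{best point} $\hat x_k$ is one of these points at which $(g^+,f)$ is lexicographically smallest. For the analysis, set $\bar g_0:=\sup_Xg^+$ and $\bar f_0:=\sup_Xf$. For $k\ge1$, set $\bar g_k:=g^+(\hat x_k)$. Set $\bar f_k:=f(\hat x_k)$ if $\hat x_k$ is feasible, and $\bar f_k:=\bar f_0$ otherwise. Both sequences are nonincreasing. The function
\[
 h_k:=\max\{g-\bar g_k,\ f-\bar f_k\}
\]
is $\gamma$-strongly quasiconvex. The sets $S_k:=[h_k\le0]$ are nested, $S_0=X$, and
\begin{equation}\label{eq:cuts}
 \{x^*,\hat x_k\}\subset S_k\subset H(x_1)\cap\dots\cap H(x_k),\qquad k\ge1 .
\end{equation}
The first inclusion is clear. For the second, let $y\in S_k$ and $i\le k$. If $x_i$ is feasible, then $f(y)\le\bar f_k\le f(x_i)$. Otherwise $g_j(y)\le\bar g_k\le g_j(x_i)$ for every most violated constraint $g_j$ at $x_i$.

We begin with the classical method of centers of gravity, which needs no parameters.

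\begin{theorem}\label{th:cog}
Let $P_0:=X$, let $x_k$ be the centroid of $P_{k-1}$, and let $P_k:=P_{k-1}\cap H(x_k)$. Put $M_0:=\sup_Xf-f(x^*)+\sup_Xg^+$. Then
\[
 \sum_{k\ge1}\|\hat x_k-x^*\|^2\le\frac{18nM_0}\gamma\qquad\text{and}\qquad\|\hat x_k-x^*\|^2\le\frac{18nM_0}{\gamma k},\quad\forall\,k\ge1 .
\]
\end{theorem}

\begin{proof}
The numbers $\ell_k:=\operatorname{diam}S_k$ are nonincreasing, and $\|\hat x_k-x^*\|\le\ell_k$. So it suffices to show that $\sum_{k=1}^N\ell_k^2\le18nM_0/\gamma$ whenever $\ell_N>0$.

Let $\Delta_k:=\bar g_{k-1}-\bar g_k+\bar f_{k-1}-\bar f_k$. Then $\sum_k\Delta_k\le M_0$, and $h_k\le\Delta_k$ on $S_{k-1}$. Apply \eqref{eq:dilset} to $h_k$ and $Y=S_{k-1}$, and let $\|a-b\|\to\ell_k$. By induction $\vol S_k>0$ for $k\le N$, and
\[
 d_k:=\log\frac{\vol S_{k-1}}{\vol S_k}\le\frac{8n\Delta_k}{\gamma\ell_k^2}.
\]
On the other hand, \eqref{eq:cuts} and (G) give $\vol S_k\le(1-1/e)^k\vol X$, so $d_1+\dots+d_k\ge\frac49k$. Since $\ell_k$ is nonincreasing, summation by parts yields
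\[
 \frac49\sum_{k=1}^N\ell_k^2\le\sum_{k=1}^N\ell_k^2d_k\le\frac{8nM_0}\gamma . \qedhere
\]
\end{proof}

To reach the optimal order in all dimensions, we replace volume by a Gaussian measure.

\begin{proposition}\label{pr:stage}
In the setting of Definition \ref{def:comp}, let $0<\eps\le1$ and $R\ge\eps$. Given $x_0\in\B(x^*,R)$, a deterministic algorithm finds a point of $\B(x^*,\eps)$ with at most $4\Psi_n(4R/\rho(\eps))$ calls.
\end{proposition}

\begin{proof}
Put $\rho:=\rho(\eps)$, $s:=16R^2/(n\rho^2)$, $\Psi:=n\log(1+s)$ and $\sigma^2:=(1+s)\rho^2/4$. By Lemma \ref{le:rho}$(a)$ we have $\Psi\ge1$, so $N:=\lceil3\Psi\rceil\le4\Psi$.

Start from $P_0:=\R^n$. For $k=1,\dots,N$, let $y_k$ be the barycenter of $P_{k-1}$ for the measure $\Gamma_\sigma(\cdot-x_0)$. If $y_k\in\B$, call the oracle and set $P_k:=P_{k-1}\cap H(y_k)$. Otherwise, intersect $P_{k-1}$ with $\{y:\langle y_k,y-y_k\rangle\le0\}$, which contains $\B$. Return the best point $\hat x$. By (G),
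\begin{equation}\label{eq:small}
 \Gamma_\sigma(P_N-x_0)\le(1-1/e)^N .
\end{equation}

Suppose that the algorithm fails. We claim that $P_N\supset m+\rho(\B-m)$ for some $m\in\B\cap\B(x^*,\eps/2)$. If no call was made, then $P_N\supset\B$ and we take $m=x^*$. Otherwise $\|\hat x-x^*\|>\eps$. Let $h$ be the function $h_k$ associated with all the calls made. It satisfies \eqref{eq:omega}, and $[x^*,\hat x]\subset[h\le0]\subset P_N$ by \eqref{eq:cuts}. Take $b\in[x^*,\hat x]$ with $\|b-x^*\|=\eps$, and let $m:=(x^*+b)/2$. For $0<r\le2$ we have $h\le\omega(r)$ on $Y:=m+\frac r2(\B-m)\subset\B$. By \eqref{eq:dilset},
\[
 m+\frac r2\exp\Big(-\frac{8\omega(r)}{\gamma\eps^2}\Big)(\B-m)\subset P_N .
\]
Since $P_N$ is closed, the claim follows.

Thus $P_N\supset\B(w,\rho)$, where $w:=(1-\rho)m$ and $\|w-x_0\|\le\rho+\eps/2+R\le2R$. Let $u_1,\dots,u_N$ be the unit normals of the cuts, and let $Z:=\bigcap_k\{y:|\langle u_k,y\rangle|\le\rho\}$. Then $P_N\supset w+Z$. Using in turn the symmetry of $Z$, a comparison of densities, and (S), we obtain
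\begin{align*}
 \Gamma_\sigma(P_N-x_0)&\ge e^{-2R^2/\sigma^2}\,\Gamma_\sigma(Z)\\
 &\ge e^{-2R^2/\sigma^2}(1+s)^{-n/2}\,\Gamma_{\rho/2}(Z)\ge e^{-\Psi}\,0.95^N .
\end{align*}
In the last step we also used $2R^2/\sigma^2=\frac n2\frac s{1+s}\le\Psi/2$. Together with \eqref{eq:small}, this gives $0.4N\le\Psi$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
Let $\eps_k:=2^k\eps$ for $0\le k\le\bar k$, where $\frac12<\eps_{\bar k}\le1$, and let $Q_k:=Q(\eps_k)$. By Lemma \ref{le:rho}$(b)$, $Q_{k+1}\le Q_k/2$. The origin lies in $\B(x^*,2\eps_{\bar k})$.

For $k=\bar k,\bar k-1,\dots$, and as long as $Q_k^2\le n$, apply Proposition \ref{pr:stage} with $R=2\eps_k$ and accuracy $\eps_k$. This stage costs at most $256Q_k^2$ calls. These bounds grow geometrically, so their sum is $O(\min\{n,Q_0^2\})=O(\Psi_n(Q_0))$.

If the stage $k=0$ is completed, we are done. Otherwise we reach an index $k$ with $Q_k^2>n$, and we apply Proposition \ref{pr:stage} once more, with $R=2\eps_k$ and accuracy $\eps$. Since $2^k\le Q_0/Q_k\le Q_0/\sqrt n$, the cost is at most
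\[
 4\Psi_n(8\cdot2^kQ_0)\le4n\log\Big(1+\frac{64Q_0^4}{n^2}\Big)\le8n\log\Big(1+\frac{8Q_0^2}n\Big)\le64\,\Psi_n(Q_0). \qedhere
\]
\end{proof}

\subsection{Lower bounds}

The hard objectives hide the sign of the last coordinate of $x^*$. This sign becomes visible only after a convex problem in the other coordinates has been solved to accuracy of order $\rho(60\eps)$. Proposition \ref{pr:log} keeps the modulus equal to $\gamma$, however small that accuracy is.

Fix $0<\eps\le1/60$ and set
\[
 D:=5\eps,\qquad\tau:=24\rho(60\eps),\qquad T:=\Big(\frac\eps{2\tau}\Big)^2=\Big(\frac{Q(60\eps)}{2880}\Big)^2 .
\]
Let $d$ and $J$ be integers such that
\begin{equation}\label{eq:dJ}
 1\le d\le n-1,\qquad J\ge1,\qquad d\cdot256^J\le T .
\end{equation}
For $0\le k<J$, put $r_k:=4^{-k}\eps/(2\sqrt d)$ and $t_k:=4^{-k}r_k/2$. By \eqref{eq:dJ}, $8\tau\le t_k\le\eps/4$.

Given $s_0,\dots,s_{J-1}\in\{\pm1\}^d$ and $s_*\in\{\pm1\}$, define $z_0:=0\in\R^d$ and $z_{k+1}:=z_k+r_ks_k$. Then $\|z_k\|\le2\eps/3\le D/4$, and $\|z_j-z_{k+1}\|_\infty\le r_k/3$ for $j\ge k+1$. On $\R^n$ consider
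\begin{gather*}
 p_{k,i}(x):=4^{-k}|x_i-z_{k+1,i}|-t_k,\qquad p_k:=\max_{1\le i\le d}p_{k,i},\\
 G(x):=4\|x\|-2D,\qquad p_*(x):=\tau\Big(2-\frac{s_*x_n}D\Big),\\
 q_k:=\max\{G,p_0,\dots,p_k\},\qquad q:=\max\{q_{J-1},p_*\}.
\end{gather*}
Let $f$ be given by \eqref{eq:log}, so that $A=200\gamma\eps^2$.

\begin{lemma}\label{le:hard}
The following statements hold:
\begin{itemize}
\item[$(a)$] $f$ is locally Lipschitz and $\gamma$-strongly quasiconvex on $\R^n$, and it satisfies \eqref{eq:omega};
\item[$(b)$] the minimizer $x^*$ of $f$ on $\B$ satisfies $s_*x^*_n>\eps$;
\item[$(c)$] $q_k\le q\le\max\{q_k,\frac23t_k\}$ for all $0\le k<J$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The function $q$ is convex and $4$-Lipschitz. If $\|x\|\ge D$, then $G(x)\ge2\|x\|$, while $p_k(x)\le\|x\|+D/4$ and $p_*(x)\le3\tau\|x\|/D$. So $q=G$ there. If $\|x\|\le D$, then $\tau\le p_*(x)\le3\tau$. Hence $q\ge\tau$ everywhere, $f$ is locally Lipschitz, and Proposition \ref{pr:log} applies. For $x,y\in\B$ at distance $r>0$, Lemma \ref{le:rho}$(c)$ at $60\eps$ gives
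\[
 |f(x)-f(y)|\le A\log\Big(1+\frac{4r}\tau\Big)+2\gamma r\le\frac{200}{450}\,\omega(r)+\frac12\,\omega(r)\le\omega(r).
\]

$(b)$ Let $\bar y:=(z_J,0,\dots,0,s_*D/4)\in\B$. Then $\|\bar y\|^2\le D^2/8$, and $G$ and all the $p_k$ are negative at $\bar y$. Thus $f(\bar y)\le A\log(7\tau/4)+A/64$. If $s_*x_n\le\eps$, then $f(x)\ge A\log(9\tau/5)>f(\bar y)$, because $\log(36/35)>1/64$.

$(c)$ For $j>k$, the triangle inequality gives
\[
 p_j(x)\le4^{-k-1}\Big(\max_{i\le d}|x_i-z_{k+1,i}|+\frac{r_k}3\Big)=\frac14p_k(x)+\frac5{12}t_k\le\max\Big\{p_k(x),\frac23t_k\Big\}.
\]
Moreover, $p_*\le\max\{G,3\tau\}$ and $3\tau\le\frac23t_k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
\emph{Step 1: the oracle.} Given $x$, we \emph{inspect} the signs $s_{k,i}$ level by level, for $k=0,1,\dots,J-1$. Within level $k$, we order the indices by nonincreasing $|x_i-z_{k,i}|$, breaking ties by index. We compare $s_{k,i}$ with the sign of $x_i-z_{k,i}$, where the sign of $0$ is $+1$, and we stop at the first mismatch.

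Suppose that it occurs at $(k,i)$. Then $|x_i-z_{k+1,i}|=|x_i-z_{k,i}|+r_k$. Hence $p_{k,i}(x)\ge t_k$, and $p_{k,i}(x)\ge p_{k,j}(x)$ for every later index $j$ of level $k$. Let $q^x\le q$ be the maximum of $G$ and of the functions $p_{l,j}$ whose signs were inspected. By Lemma \ref{le:hard}$(c)$, $q^x(x)=q(x)$. If there is no mismatch, we set $q^x:=q$.

The subgradient $\zeta$ of $q^x$ at $x$ of least norm is also a subgradient of $q$. So $\xi:=A\zeta/q(x)+2\gamma x$ is a regular subgradient of $f$ at $x$, and $\xi\in N_f(x)$ by (F2). The oracle returns $f(x)$ and $\xi$. (If $\xi=0$, then $S_f(x)=\{x\}$ by (F2), and any fixed unit vector is a valid normal.) Whenever there is a mismatch, the answer is determined by $x$ and the inspected signs.

\emph{Step 2: counting the calls.} Choose all the signs independently and uniformly. Consider an algorithm with at most $N$ calls, and fix its random choices. Let $\mathcal E$ be the event that some call has no mismatch. This event does not depend on $s_*$, and outside $\mathcal E$ neither does the output. By Lemma \ref{le:hard}$(b)$, the last coordinate of a correct output has sign $s_*$. So the algorithm succeeds with probability at most $(1+\Pr(\mathcal E))/2$.

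Follow the run up to the first call without a mismatch. When a sign is inspected for the first time, its position and the value with which it is compared are determined by the signs inspected before. The outcomes of these first inspections are therefore independent fair coin tosses. If there are fewer than $dJ$ of them, complete the list with independent tosses. On $\mathcal E$, all $dJ$ signs are inspected, and each call produces at most one mismatch. Hence $\Pr(\mathcal E)$ is at most the probability of at most $N$ heads in $dJ$ tosses.

If $dJ\ge9$ and $N\le dJ/4$, Hoeffding's inequality gives $\Pr(\mathcal E)\le e^{-dJ/8}<1/3$. Averaging over the random choices, we find an instance on which the success probability is below $2/3$. Furthermore, one call is always needed, as the two objectives $\frac\gamma2\|x\pm(0,\dots,0,\frac12)\|^2$ show. Thus $\Comp(\eps)\ge1$, and
\begin{equation}\label{eq:lb}
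 \Comp(\eps)\ge dJ/8\quad\text{whenever \eqref{eq:dJ} holds.}
\end{equation}

\emph{Step 3: choice of $d$ and $J$.} Since $\Psi_n(Q(60\eps))\le2880^2\,\Psi_n(\sqrt T)$, it suffices to show that $\Comp(\eps)\ge\Psi_n(\sqrt T)/4096$. This is clear if $T<256$. Otherwise, take $d:=\min\{n-1,\lfloor T/256\rfloor\}$ and $J:=\lfloor\log_{256}(T/d)\rfloor\ge1$. If $d=\lfloor T/256\rfloor$, then $dJ\ge T/512\ge\Psi_n(\sqrt T)/512$. If $d=n-1$, then $1+T/n\le(T/d)^2$, and so
\[
 dJ\ge\frac n2\cdot\frac{\log(T/d)}{2\log256}\ge\frac{\Psi_n(\sqrt T)}{8\log256}.
\]
In both cases \eqref{eq:lb} completes the proof.
\end{proof}

\subsection{Applications to bounded and H\"older data}

We now evaluate Theorem \ref{th:main} in the two main cases.

\begin{corollary}\label{co:rates}
Let $n\ge2$ and $0<\eps\le1/60$.
\begin{itemize}
\item[$(a)$] Let $\omega\equiv M\ge8\gamma$ and $\kappa:=M/(\gamma\eps^2)$. If $\kappa\ge600\log n$, then $\Comp(\eps)=\Theta(n\kappa)$. Otherwise $ce^{\kappa/600}\le\Comp(\eps)\le Ce^{16\kappa}$. All constants are absolute.
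\item[$(b)$] Let $\omega(r)=Lr^\alpha$ with $0<\alpha\le1$ and $L\ge8\gamma$, and let $60\eps\le\sqrt\alpha$. Then, with constants depending only on $\alpha$,
\[
 \Comp(\eps)=\Theta\bigg(n\log\Big(1+\frac{\eps^2}n\Big(\frac L{\gamma\eps^2}\Big)^{2/\alpha}\Big)\bigg).
\]
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ Here $Q(\eps)=\eps e^{8\kappa}$. Since $\log(1/\eps)\le\kappa$, we have $7\kappa\le\log Q(\eps)\le8\kappa$. In the same way, $\log Q(60\eps)\ge7\kappa/3600\ge\kappa/600$. Now use $\frac12\min\{n,Q^2\}\le\Psi_n(Q)\le Q^2$, and $n\log Q\le\Psi_n(Q)\le3n\log Q$ for $Q\ge n$.

$(b)$ The supremum defining $\rho(\eps)$ is attained at $r^\alpha=\gamma\eps^2/(8\alpha L)\le1$. Therefore $Q(\eps)=2\eps\,(8e\alpha L/(\gamma\eps^2))^{1/\alpha}$. The same formula holds at $60\eps$.
\end{proof}

\begin{remark}
Some comments on Corollary \ref{co:rates} follow.
\begin{itemize}
\item[(i)] By Theorem \ref{th:cog}, the method of centers of gravity has optimal order for bounded data when $\kappa\ge600\log n$. On a $\gamma$-strongly convex objective of oscillation $M$, it needs only $O(n\log\kappa)$ calls \cite{NY}.
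\item[(ii)] The assumption $n\ge2$ is necessary. For $n=1$, bisection needs $O(\log(1/\eps))$ calls.
\item[(iii)] For $\alpha=1$ we obtain $\Psi_n(L/(\gamma\eps))$. This is the order found in \cite{OG} for Lipschitz strongly convex minimization with error $\gamma\eps^2$ in the value.
\end{itemize}
\end{remark}

One might hope to do better with strong subdifferentials, since they carry global information. Let the \emph{truncation oracle} return, at $x$, the germ of $f$ at $x$ and the whole function $\max\{f,f(x)\}$. By (F3), it reveals every set $\partial^K_{\beta,\gamma'}f(x)$. It also reveals $S_f(x)$ and the regular, limiting and horizon subdifferentials. Our last result shows that, for small $\eps$, all this information saves only the factor $n$.

\begin{theorem}\label{th:trunc}
Let $n\ge2$, $I=\emptyset$, $\omega\equiv M\ge8\gamma$ and $0<\eps\le1/60$. With the truncation oracle, the complexity is $\Theta(M/(\gamma\eps^2))$, with absolute constants.
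\end{theorem}

\begin{proof}
For the upper bound, call the oracle at any $x$. If $S_f(x)\subset\B(x,\eps)$, return $x$. Otherwise take $y\in S_f(x)$ with $\|y-x\|>\eps$ and move to $(x+y)/2$. By \eqref{eq:sqc} the value drops by more than $\gamma\eps^2/8$, so there are at most $8M/(\gamma\eps^2)$ moves.

For the lower bound, one call is again necessary. If $T\ge256$, use the family of Lemma \ref{le:hard} with $d=1$ and $J=\lfloor\log_{256}T\rfloor$. Suppose that the call at $x$ has its mismatch at level $k$, so that $q(x)\ge t_k$. By Lemma \ref{le:hard}$(c)$, the function
\[
 \tilde q:=\max\{q,\tfrac23t_k\}=\max\{q_k,\tfrac23t_k\}
\]
is determined by the inspected signs $s_0,\dots,s_k$. Put $\tilde f:=A\log\tilde q+\gamma\|\cdot\|^2$. Then $\tilde f=f$ near $x$. If $\tilde f(y)\ne f(y)$, then $q(y)<\frac23t_k<2D$. So $\|y\|<D$, and
\[
 f(y)\le\tilde f(y)\le A\log\big(\tfrac23t_k\big)+\tfrac A8<A\log t_k\le f(x).
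\]
Hence $\max\{f,f(x)\}=\max\{\tilde f,\tilde f(x)\}$, and the answer is determined by $x$ and the inspected signs. Step 2 of the previous proof shows that at least $J/8$ calls are needed.

In all cases, the number of calls is at least an absolute multiple of $\log Q(60\eps)$, and $\log Q(60\eps)\ge M/(600\gamma\eps^2)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Strong quasiconvexity and an upper bound on the data suffice to solve a mathematical programming problem at an explicit rate, with no continuity and no constraint qualification. The analogy with strong convexity is exact in order for Lipschitz data, and it fails exponentially for bounded data. In particular, the linear rate of the proximal point algorithm cannot be matched, uniformly over the class, by a method that sees only values and local or strong subdifferentials. The dilation inequality behind these facts also decides which convex sets are feasible sets.

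We have not optimized the absolute constants. The exact coefficient of $\kappa$ in the exponent of the dimension-free complexity remains open. It would also be useful to know the complexity when the normal vectors are inexact.

\end{document}
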